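# Limits of acceleration with anytime-guaranteed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime online-to-batch conversions give an error bound at every point where feedback is requested. We determine how fast such a bound can decay. For convex objectives with a Lipschitz $p$th derivative, $p\ge2$, the optimal dimension-free rate is exactly $(t\sqrt{\log t})^{-(p+1)}$. This is polynomially slower than the rate $t^{-(3p+1)/2}$ available when only the output is judged, and slightly faster than the rate of Nesterov's accelerated tensor methods. In the usual first-order setting, we guarantee error $O(1/(t^2\log t))$ at every query once $t$ exceeds a polynomial in the dimension. The constant is dimension-free, and the logarithm cannot be improved uniformly over dimensions. The lower bound covers randomized learners with arbitrary local feedback, needs only polylogarithmic dimension, and also limits the noise-free term of stochastic guarantees.

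## 1 Introduction

Consider a learner that must solve

$$\min_{x\in\mathbb R^d}R(x),$$

where the convex objective $R$ is accessible only through feedback at points $x_1,x_2,\dots$ of the learner's choosing. Classical complexity theory judges the learner by its output and allows the queried points to be poor. If obtaining feedback at $x_t$ means deploying $x_t$, we need more:

$$R(x_t)-\min R\le\varepsilon_t\quad\text{for every }t.\tag{1}$$

The anytime conversion of Cutkosky [6], sharpened by Joulani et al. [11], supplies bounds at the queried points. Holland [10] makes this requirement the basis of a method for heavy-tailed gradients. For smoothness $\lambda$, diameter $\Delta$ and variance $\sigma^2$, his Corollary 7 states a bound of order

$$\frac{\lambda\Delta^2\log(1/\delta)}{t}+\sigma\Delta\sqrt{\frac{\log(1/\delta)}{t}}.$$

The second term has the usual statistical order. The first leaves room for improvement, since with exact gradients it can be lowered to $\lambda\Delta^2/t^2$ at every query [11].

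Without (1), there are two well-known ways to go much further. (a) In moderate dimension, cutting-plane methods converge geometrically [2, 17]. (b) Given $p$ derivatives, the last of them Lipschitz, accelerated tensor methods attain $t^{-(p+1)}$ [19, 20]. Monteiro–Svaiter acceleration improves this to the optimal $t^{-(3p+1)/2}$ [1, 4, 13, 16]. These guarantees are all stated for an output sequence, so they do not tell us how much of the improvement survives under (1).

Here we answer this question, including the logarithmic factor. In section 3 we show that, in sufficiently high dimension, (1) forces

$$\sum_{t\le T}\varepsilon_t^{1/(p+1)}\ \gtrsim\ \sqrt{\log(1/\varepsilon_T)}\tag{2}$$

once $\varepsilon_T$ is small (Theorem 1). The left side measures how far a learner can safely travel, and the right side is a distance it can be made to travel. In section 4 we construct a learner that matches (2) up to constants (Theorem 5). For second-order methods, the optimal rate thus changes from $t^{-7/2}$ to $t^{-3}(\log t)^{-3/2}$.

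Requirement (1) is known in the bandit literature as a uniform last-iterate guarantee [14]. The closest lower bounds we know of concern gradient descent with preset step sizes [12, 21], or gradient norms for non-adaptive linear-span methods [23]. Ours places no restriction on the update rule. A square root of a logarithm also appears in path-length bounds for gradient descent on quadratics [9]. We credit the techniques we borrow where they are used.

## 2 Preliminaries

**Objectives.** Fix an integer $p\ge1$ and write $q:=p+1$. Norms are Euclidean, and a symmetric $p$-linear form has norm $\|M\|:=\max_{\|v\|=1}|M[v,\dots,v]|$. Let $\mathcal F_p(d)$ be the set of convex $R\in C^p(\mathbb R^d)$ that have a minimizer $x^*$ with $\|x^*\|\le1$ and satisfy

$$\|D^pR(x)-D^pR(y)\|\le\|x-y\|.$$

Write $R^*:=R(x^*)$. For Lipschitz constant $\lambda$ and radius $\Delta$, all error bounds are multiplied by $\lambda\Delta^q$. The case $p=1$ is the smooth Euclidean setting of [10], with a stationary point in the feasible ball.

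**Feedback and guarantees.** An oracle is *local* if it gives the same answer at $x$ for any two objectives that agree near $x$. One example is the *order-$p$ oracle*, which returns $R(x),DR(x),\dots,D^pR(x)$.

A learner receives feedback at $x_0=0$. It then chooses each $x_t\in\mathbb R^d$ as a measurable function of past feedback and a random seed. We say it *meets* the positive sequence $(\varepsilon_t)$ up to time $T$ if

$$\mathbf P\{R(x_t)-R^*\le\varepsilon_t\text{ for all }1\le t\le T\}\ge3/4\quad\text{for every }R\in\mathcal F_p(d).$$

The origin is exempt because $R(0)-R^*$ is unbounded over the class when $p\ge2$.

**Taylor models.** Let $P_x$ be the degree-$p$ Taylor polynomial of $R$ at $x$, and put $U_x(z):=P_x(z)+(p/q!)\|z-x\|^q$. Taylor's theorem gives $|R(z)-P_x(z)|\le\|z-x\|^q/q!$, and hence

$$R(z)\le U_x(z)\le R(z)+\|z-x\|^q.\tag{3}$$

**Miscellaneous notation.** We write $[k]:=\{1,\dots,k\}$ and $\log_+:=\max\{\log,0\}$. The symbols $c_p,C_p$ denote positive constants depending only on $p$, and $C_p$ may change from line to line. We count oracle calls only.

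## 3 Limits of anytime-guaranteed feedback

**Theorem 1 (Lower bound).** *For every $p\ge1$ there is $c_p>0$ with the following property. Let $K\ge8$ and $T\ge1$ be integers, and let $d\ge300K^3\log(16K^2T)$. If a learner using any local oracle meets $(\varepsilon_t)$ up to time $T$, and $\varepsilon_T\le c_p4^{-qK}$, then*

$$\sum_{t=1}^T\varepsilon_t^{1/q}\ge c_p\sqrt K.$$

Taking $K$ as large as allowed gives (2). For polynomially decaying errors, dimension $O(\log^4T)$ suffices.

**The hard objectives.** Put $\psi(s):=\max\{s,0\}^q$ and $a:=1/(2\sqrt K)$. Given orthonormal $u_1,\dots,u_K$, let $\xi_k(x):=\langle u_k,x\rangle$ and $\xi_0(x):=a$. For a small constant $\gamma=\gamma(p)$, define

$$R_j(x):=\gamma\,\psi\big(\|x\|-\tfrac12\big)+\gamma\sum_{k=1}^j\psi\big(2\xi_{k-1}(x)-\xi_k(x)-a\big),\tag{4}$$

$$R^{k,w}(x):=R_K(x)+\gamma\,\psi\big(\xi_k(x)-w\big),\qquad k\in[K],\ w\in(a/6,a/3).\tag{5}$$

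On $R_K$, the direction $u_{k+1}$ stays hidden until the learner has advanced by $a/3$ along $u_k$. The total advance is of order $\sqrt K$, although a minimizer lies at distance $1/2$. The objective $R^{k,w}$ adds a wall somewhere on this route. The wall is invisible until it is reached, and overshooting it by much more than $\varepsilon_t^{1/q}$ violates the guarantee. The use of randomly hidden directions follows [3, 7, 17].

**Corollary 2.** *Fix $p\ge1$, constants $C,\ell>0$, and numbers $1\le t_0(d)\le d^\ell$. Let $\varphi:(0,\infty)\to[1,\infty)$ satisfy $\varphi(N)/\log N\to\infty$ as $N\to\infty$, and put*

$$\varepsilon_t:=C\Big(t\sqrt{\varphi(t/t_0(d))}\Big)^{-q}.$$

*There exist $d$ and $T$ such that:*

1. *No learner with a local oracle meets $(\varepsilon_t)$ up to time $T$.*
2. *For any $B_1,\dots,B_T\ge0$ and all sufficiently small $\sigma>0$, no learner whose gradients carry independent $\mathcal N(0,\sigma^2I/d)$ noise meets $(\varepsilon_t+\sigma B_t)$ up to time $T$. This holds even if the learner knows $T$ and $\sigma$.*

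In particular, the corollary applies to Algorithm 1 of [10], anchored at the initial point, for every choice of weights, thresholds, hints and online learner.

## 4 An optimal anytime learning algorithm

We now assume an exact order-$p$ oracle. Set

$$d_p:=\begin{cases}d,&p=1,\\1,&p\ge2,\end{cases}\qquad t_0:=d_p^{10},\qquad r_t:=\frac{A}{t\sqrt{1+\log(t/t_0)}}\quad(t\ge t_0).$$

Here $r_t$ is the step length allowed at time $t$, and $A=A(p)$ is fixed in the proof of Theorem 5. The constants in Lemmas 3 and 4 do not depend on $A$.

The learner works in stages. A stage with parameter $\eta\in(0,1/2]$ approximately minimizes $F:=R+\frac\eta2\|\cdot\|^2$, whose minimum we denote by $F^*$. It uses

$$\rho:=\eta^{1/q},\quad\tau:=\rho^{8/9},\quad\mu:=\frac{(1+2\tau)\eta}{\tau^2},\quad s:=\frac{\rho^{11/9}}8,$$

$$\theta_0:=\frac{\rho^{2/9}}{30},\quad\omega:=10^{-5}\tau^2\eta^5,\quad\zeta:=\frac{\theta_0^2\omega}{16}.$$

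### 4.1 Safe proximal steps

Given a queried point $x$ and a target $y$, our sub-routine approximately minimizes

$$g(z):=F(z)+\tfrac\mu2\|z-y\|^2.$$

Let $\hat x$ denote the exact minimizer. The target has no guarantee, so we approach it gradually and abandon the approach if the next query might be unsafe.

**Algorithm 1: $\texttt{Solve}[x,y]$.**

1. *Walk.* Set $z=\tilde y=x$. While $\tilde y\ne y$, do the following, with $t$ the index of the next query.
   - Move $\tilde y$ toward $y$ by $\min\{r_t,\|y-\tilde y\|\}$.
   - Let $z'$ minimize $U_z$ over the ball of radius $s$ around $\tilde y$.
   - If $U_z(z')>g(x)+(r_t+2s)^q$, end the walk. Otherwise query $z'$ and set $z=z'$.
2. *Initialize.* If $\min(U_z+g-R)<g(x)$, query a minimizer and call it $b$. Otherwise set $b=x$.
3. *Refine.* Compute a queried point $b^+$ as follows.
   - If $p\ge2$, query a minimizer of $U_b+g-R$.
   - If $p=1$, use the center-of-gravity method to minimize $g$ to accuracy $\zeta$ over the ball of radius $\rho$ around $b$.
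4. If $g(b)-g(b^+)\le\theta_0\omega/4$, return $b$. Otherwise set $b=b^+$ and go to step 3.

The function $g-R$ is a known quadratic, so these steps use only available information. Call a query in the walk a *full step* if $\tilde y$ has just moved by exactly $r_t$.

**Lemma 3.** *Suppose $g(x)-R^*\le400\eta$. Then Algorithm 1 returns a queried point $b$ with $g(b)-g(\hat x)\le\omega$, and the following hold.*

1. *Each query $x_t$ satisfies $R(x_t)-R^*\le C_p(\eta+r_t^q)$.*
2. *The sum of $r_t$ over full steps is at most $\|y-x\|$.*
3. *The number of other queries is at most $C_pd_p\rho^{-2/9}\log^2(1/\eta)$. If $\|\hat x-y\|\le s$, it is at most $C_pd_p\log^2(1/\eta)$.*

Thus a call is always safe, and it needs few queries beyond the walk when $y$ predicts $\hat x$ well.

### 4.2 Anytime conversion with implicit updates

**Algorithm 2: one stage, started from a queried point $\bar h_0$.**

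1. Set $h_0=\bar h_0$ and $n=\lceil(2/\tau)\log(100/\eta^2)\rceil$.
2. For $k=0,\dots,n-1$, set
$$y_k=\frac{(1+\tau)\bar h_k+\tau h_k}{1+2\tau},\qquad\bar h_{k+1}=\texttt{Solve}[\bar h_k,y_k],\qquad h_{k+1}=\bar h_{k+1}+\frac{\bar h_{k+1}-\bar h_k}{\tau}.$$
3. Return $\bar h_n$.

Since $\bar h_{k+1}=(\bar h_k+\tau h_{k+1})/(1+\tau)$, the main iterates $\bar h_k$ are weighted averages of the ancillary iterates $h_k$, as in [6, 10]. The recursion is an accelerated proximal point method [8], in the implicit form studied in [15]. Fixing the proximal parameter in advance and amortizing the inner cost is an idea from [13]. Acceleration through minimization over small balls is studied in [5].

**Lemma 4.** *Suppose $\Lambda:=2(F(\bar h_0)-F^*)/\eta\le100$. Then every call made by Algorithm 2 satisfies the hypothesis of Lemma 3, and $F(\bar h_n)-F^*\le2\eta^3$. The sum of $r_t$ over the full steps of the stage is at most $8\sqrt\Lambda+C\sqrt\eta$, with $C$ absolute. The stage makes at most $C_pd_p\rho^{-9/10}$ other queries.*

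The exponent $9/10$ is below one, so the learner can get polynomially ahead of its guarantee. This lead protects it during stages that require a long walk.

### 4.3 The full procedure

We first obtain a starting point $\bar h^{(0)}=x_{t_0}$.

- If $p\ge2$, query a minimizer of $U_0$ over the unit ball.
- If $p=1$, run Nesterov's method (appendix A.1) through query $t_0$, and move the origin to $x_{t_0}$. The minimizer $x^*$ remains in the unit ball.

For $j=1,2,\dots$, we then run Algorithm 2 from $\bar h^{(j-1)}$ with $\eta_j:=2^{-j}t_0^{-q}$, and call its output $\bar h^{(j)}$.

**Theorem 5 (Matching upper bound).** *For every $p\ge1$, $d\ge1$ and $R\in\mathcal F_p(d)$, this deterministic learner satisfies*

$$R(x_t)-R^*\le\frac{C_p}{\big(t\sqrt{1+\log_+(t/t_0)}\big)^{p+1}}\qquad\text{for all }t\ge1,$$

*where $t_0=1$ for $p\ge2$ and $t_0=d^{10}$ for $p=1$.*

By Corollary 2, the logarithm cannot be replaced by a function of faster growth while keeping a dimension-free constant. For $p=1$, some dimension-dependent delay is unavoidable, because the classical $t^{-2}$ lower bound applies while $t$ is at most a small multiple of $d$ [17].

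## 5 Future directions

Theorem 5 assumes exact feedback and unconstrained queries. We have not shown that one learner can combine its rate with an optimal noise term under heavy tails. The delay $d^{10}$ has not been optimized, and we make no optimality claim for constants that may depend on $d$. Finally, Theorem 1 requires the bounds to hold simultaneously. A randomized learner judged in expectation at each time separately might do better.

## A Technical appendix

### A.1 Known facts

If $f$ is convex with $L$-Lipschitz gradient and minimum $f^*$, then $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$. Combined with the quadratic upper bound, this gives

$$f(x+v)-f^*\le2(f(x)-f^*)+L\|v\|^2.\tag{6}$$

**Center-of-gravity method** [2, Thm. 2.1]. Let $f$ be continuous and convex on a convex body in $\mathbb R^d$, with values in $[-B,B]$. The method queries only points of the body. The best of its first $m$ queries is within $2B(1-1/e)^{m/d}$ of the minimum over the body.

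**Nesterov's method** [18, 22]. For $R\in\mathcal F_1(d)$, set $z_0=v_0=0$, $\vartheta_t=2/(t+2)$, and

$$x_t=(1-\vartheta_t)z_t+\vartheta_tv_t,\quad v_{t+1}=v_t-\nabla R(x_t)/\vartheta_t,\quad z_{t+1}=(1-\vartheta_t)z_t+\vartheta_tv_{t+1}.$$

The standard potential inequality is

$$\vartheta_t^{-2}\big(R(z_{t+1})-R^*\big)+\tfrac12\|v_{t+1}-x^*\|^2\le\tfrac12\|x^*\|^2.$$

All three sequences therefore stay within distance $1$ of $x^*$, and $\|x_t-z_t\|\le2\vartheta_t$. By (6), the queried points satisfy

$$R(x_t)-R^*\le20/t^2\qquad(t\ge1).\tag{7}$$

### A.2 Detailed proofs

#### A.2.1 Proofs for the lower bound

**Proof of Theorem 1.** Let $m:=\lceil288K^2\log(16K^2T)\rceil$, so that $Km\le d$. Choose $K$ disjoint blocks of $m$ coordinates. Let $u_k$ have independent uniform entries $\pm m^{-1/2}$ on block $k$ and zeros elsewhere, independently over $k$. All runs of the learner below share one seed, independent of these vectors.

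**Step 1: the objectives are admissible.** The functions (4) and (5) are convex and $C^p$, and $\psi^{(p)}$ is $q!$-Lipschitz. The linear part of $x\mapsto(2\xi_{k-1}(x)-\xi_k(x))_k$ has norm at most $3$. By Cauchy–Schwarz, the $p$th derivative of the sum in (4) is $q!\,3^q$-Lipschitz. The wall contributes a further $q!$.

The radial term vanishes for $\|x\|\le1/2$. Elsewhere it is a fixed linear combination of $\|x\|^i$, $0\le i\le q$. Each $D^q\|x\|^i$ is homogeneous of degree $i-q\le0$. Its norm on the unit sphere is bounded independently of $d$, since a directional derivative involves only a two-dimensional subspace. The radial term therefore has a $C_p$-Lipschitz $p$th derivative. We fix $\gamma=\gamma(p)$ so that the total constant is at most $1$.

We have $R_K\ge0$, with equality at $a\sum_ku_k$, which has norm $1/2$. Also $R^{k,w}(0)=\gamma a^q$, so the radial term confines the minimizers of $R^{k,w}$ to $\|x\|\le1/2+a\le1$. Hence $R_K$ and all $R^{k,w}$ belong to $\mathcal F_p(d)$.

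Put $\delta_t:=(\varepsilon_t/\gamma)^{1/q}$ and $c_p:=\min\{\gamma,\gamma^{1/q}/96\}$. Then $\delta_T\le4^{-K}$. If the conclusion fails, we also have

$$\sum_{t=1}^T\delta_t<\sqrt K/96.\tag{8}$$

We derive a contradiction from (8).

**Step 2: every direction must be traversed.** Let $(x_t)$ be the run on $R_K$, and let $\mathsf S$ be the event that $R_K(x_t)\le\varepsilon_t$ for all $t\in[T]$. On $\mathsf S$, the radial term and (8) give $\|x_t\|\le1/2+\delta_t\le\sqrt K$.

Write $e_k:=a-\xi_k(x_T)$, so that $e_0=0$. At $x_T$, the argument of the $k$th summand in (4) equals $e_k-2e_{k-1}$. On $\mathsf S$ it is at most $\delta_T$, so

$$e_k\le2^K\delta_T\le2^{-K}<2a/3.$$

Consequently $T_k:=\min\{t:\xi_k(x_t)>a/3\}$ belongs to $[T]$ for every $k\in[K]$. Put $T_0:=0$.

**Step 3: the directions are traversed in order.** Let $(x_t^{(j)})$ be the run on $R_j$. It is independent of $u_k$ for $k>j$. Let $\mathsf G$ be the event

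$$|\xi_k(x_t^{(j)})|\le\frac{\|x_t^{(j)}\|}{12K}\qquad\text{for all }1\le j<k\le K,\ t\in[T].$$

Hoeffding's inequality gives $\mathbf P(\mathsf G^c)\le2K^2Te^{-m/(288K^2)}\le1/8$. We claim that on $\mathsf S\cap\mathsf G$, for each $j\in[K]$ and $t\le T_j$,

$$x_t=x_t^{(j)}\quad\text{and}\quad|\xi_k(x_t)|\le a/6\ \text{ for all }k>j.\tag{9}$$

This is clear for $t=0$. Suppose it holds through some time $t<T_j$. At each query so far, every summand of (4) with $k>j$ has argument at most $2a/3+a/6-a<0$. Thus $R_K=R_j$ near all these queries, and $x_{t+1}=x_{t+1}^{(j)}$. The second assertion follows from $\mathsf G$ and $\|x_{t+1}\|\le\sqrt K$. This proves (9), and in particular $T_0<T_1<\dots<T_K$.

**Step 4: a random wall.** Draw $k\in[K]$ and $w\in(a/6,a/3)$ uniformly, independently of everything else. Let $\mathsf S'$ be the event that the run on $R^{k,w}$ satisfies its error bounds through time $T$. By assumption,

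$$\mathbf P(\mathsf S\cap\mathsf G\cap\mathsf S')\ge1-\tfrac14-\tfrac18-\tfrac14=\tfrac38.\tag{10}$$

Fix directions and a seed for which $\mathsf S\cap\mathsf G$ holds. Let $t$ be the first time that $\xi_k(x_t)\ge w$. By (9), $T_{k-1}<t\le T_k$, and so $t\ge2$ if $k\ge2$. The runs on $R_K$ and $R^{k,w}$ make the same queries through time $t$.

For $k\ge2$, we have $\min R^{k,w}\le R^{k,w}(x_{t-1})=R_K(x_{t-1})\le\varepsilon_{t-1}$. Hence $\mathsf S'$ requires

$$\gamma\big(\xi_k(x_t)-w\big)^q\le R^{k,w}(x_t)\le\varepsilon_{t-1}+\varepsilon_t.$$

For each $t$, this confines $w$ to an interval of length at most $\delta_{t-1}+\delta_t$. The time ranges $(T_{k-1},T_k]$ are disjoint. By (8), the conditional probability of $\mathsf S'$ is therefore at most

$$\frac1K+\frac{2\sum_t\delta_t}{Ka/6}=\frac1K+\frac{24\sum_t\delta_t}{\sqrt K}<\frac38,$$

which contradicts (10). ∎

**Proof of Corollary 2.** Take $T=5^K$ and $d=K^5$. For large $K$, the dimension condition of Theorem 1 holds, and $2\varepsilon_T\le2C5^{-qK}\le c_p4^{-qK}$.

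Given $M>0$, choose $N_M\ge2$ such that $\varphi(N)\ge M\log N$ for $N\ge N_M$. Splitting the sum at $N_Mt_0(d)+1$ gives

$$\sum_{t\le T}(2\varepsilon_t)^{1/q}\le(2C)^{1/q}\Big[1+\log(N_MK^{5\ell}+1)+2\sqrt{(K\log5)/M}\Big].$$

If we choose first $M$ and then $K$ large, this is below $c_p\sqrt K$. So no learner meets $(2\varepsilon_t)$ up to time $T$, which implies the first claim.

For the second, take $\sigma$ so small that $\sigma B_t\le\varepsilon_t$ for all $t\in[T]$. A learner with exact feedback can simulate the Gaussian noise from its seed, so the same conclusion applies. ∎

#### A.2.2 Proofs for the upper bound

**Proof of Lemma 3.** Write $g^*:=g(\hat x)$, and note that $g\ge R$. Call the input *accurate* if $\|\hat x-y\|\le s$.

**Step 1: the walk.** The walk ends because $\sum_tr_t=\infty$. Claim 2 holds because $\tilde y$ moves monotonically along the segment from $x$ to $y$. By (3) and the test preceding each query,

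$$R(x_t)\le g(x)+(r_t+2s)^q.$$

Since $s\le\rho$, these queries satisfy claim 1.

Suppose the input is accurate. When $\tilde y$ has just moved to $x+\alpha(y-x)$, consider $z^\circ:=x+\alpha(\hat x-x)$. This point is within $s$ of $\tilde y$, and hence within $r_t+2s$ of the current $z$. Convexity gives $R(z^\circ)\le g(z^\circ)\le g(x)$. Therefore

$$U_z(z')\le U_z(z^\circ)\le g(x)+(r_t+2s)^q,$$

and the walk is never abandoned. It ends with $\|z-\hat x\|\le2s$.

**Step 2: initialization.** By (3), the initial $b$ satisfies

$$g(b)\le\min\{g(x),\ g^*+\|z-\hat x\|^q\},$$

and later updates only decrease $g(b)$. Write $e:=g(b)-g^*$ and $D:=\|b-\hat x\|$. Strong convexity gives $D^2\le2e/\mu$. Since $e\le400\eta$ and $\mu\ge\eta/\tau^2$, we always have $D\le30\tau$. For an accurate input we also have

$$D^2\le2(2s)^q/\mu.\tag{11}$$

**Step 3: one refinement.** We show that

$$g(b^+)-g^*\le(1-\theta/2)e+\zeta\tag{12}$$

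for some $\theta\ge\theta_0$, and with $\theta=1$ for an accurate input. We may assume $D>0$.

For $p\ge2$, put $\theta:=\min\{1,(\mu/(4D^{q-2}))^{1/p}\}$. Applying (3) at $b+\theta(\hat x-b)$ gives

$$g(b^+)-g^*\le(1-\theta)e+\theta^qD^q\le(1-\theta)e+\theta\mu D^2/4\le(1-\theta/2)e.$$

From $D\le30\tau$ we get $\mu/(4D^{q-2})\ge30^{-p}\rho^{q/9}$, so $\theta\ge\theta_0$. Moreover,

$$(2s)^{q-2}\le\rho^{q-2+2/9}/4\le\mu/4.$$

Thus (11) implies $D\le2s$ and $\theta=1$. The query satisfies claim 1 because $R(b^+)\le g(b^+)\le g(b)\le g(x)$.

For $p=1$, put $\theta:=\min\{1,\rho/D\}\ge\theta_0$. The point $b+\theta(\hat x-b)$ lies in the search ball, which gives (12). Under (11) we have $D^2\le\rho^{20/9}/8\le\rho^2$, so $\theta=1$. The gradient of $g$ has Lipschitz constant $1+\eta+\mu\le5$. By (6), $g-g^*\le805\eta$ throughout the search ball. All queries there satisfy claim 1, and $O(d\log(1/\eta))$ of them suffice for accuracy $\zeta$.

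**Step 4: termination.** If the stopping test succeeds, (12) gives $\theta_0e/2-\zeta\le\theta_0\omega/4$, and so $e\le\omega$. The test must succeed once $e\le\theta_0\omega/4$. After $i$ updates of $b$, (12) gives

$$e\le400\eta(1-\theta_0/2)^i+\theta_0\omega/8.$$

For an accurate input, the factor $1-\theta_0/2$ can be replaced by $1/2$. So there are at most $C_p\theta_0^{-1}\log(1/\eta)$ refinements in general, and at most $C_p\log(1/\eta)$ for an accurate input. Each uses at most $C_pd_p\log(1/\eta)$ queries. The walk and the initialization add at most two queries that are not full steps. This proves claim 3. ∎

**Proof of Lemma 4.** Let $z^*$ minimize $F$. Comparing $F(z^*)$ with $F(x^*)$ gives $\|z^*\|\le1$ and $F^*\le R^*+\eta/2$. Define

$$W(x,v):=\frac{F(x)-F^*}\eta+\frac12\|v-z^*\|^2,\qquad W_k:=W(\bar h_k,h_k).$$

Strong convexity gives $W_0\le\Lambda$ and $\|h_k-\bar h_k\|\le2\sqrt{W_k}$. Assume inductively that $W_k\le100$. In call $k$ we have $y_k-\bar h_k=\tau(h_k-\bar h_k)/(1+2\tau)$, so

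$$g(\bar h_k)-R^*\le\eta W_k+\eta/2+2\eta W_k\le400\eta.$$

Thus Lemma 3 applies.

**Step 1: an exact update.** Let $\hat x=\hat x_k$ be the exact minimizer in call $k$. Put $\hat v:=\hat x+(\hat x-\bar h_k)/\tau$, $G:=\nabla F(\hat x)$ and $\hat W:=W(\hat x,\hat v)$. Direct substitution gives

$$(1+2\tau)(\hat x-y_k)=\tau\big[(\hat v-h_k)+\tau(\hat v-\hat x)\big].\tag{13}$$

Since $G=-\mu(\hat x-y_k)$, it follows that $\hat v-h_k=\tau(\hat x-\hat v)-\tau G/\eta$. Using convexity and then $\eta$-strong convexity,

$$\begin{aligned}\hat W-W_k&\le\tfrac\tau\eta\langle G,\hat v-\hat x\rangle+\langle\hat v-h_k,\hat v-z^*\rangle-\tfrac12\|\hat v-h_k\|^2\\&=-\tfrac\tau\eta\langle G,\hat x-z^*\rangle+\tau\langle\hat x-\hat v,\hat v-z^*\rangle-\tfrac12\|\hat v-h_k\|^2\\&\le-\tau\hat W-\tfrac\tau2\|\hat x-\hat v\|^2-\tfrac12\|\hat v-h_k\|^2.\end{aligned}$$

The last line also uses $2\langle\hat x-\hat v,\hat v-z^*\rangle=\|\hat x-z^*\|^2-\|\hat x-\hat v\|^2-\|\hat v-z^*\|^2$. Together with (13) and $\tau\le1$, this yields

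$$(1+\tau)\hat W+\frac{\|\hat x-y_k\|^2}{4\tau^2}\le W_k.\tag{14}$$

**Step 2: the computed update.** Put $\nu:=\sqrt{2\omega/\eta}\le\tau\eta^2/200$. Lemma 3 and strong convexity give $\|\bar h_{k+1}-\hat x\|\le\tau\nu$, and hence $\|h_{k+1}-\hat v\|\le2\nu$. By (14), $\|\hat x-y_k\|\le20\tau$ and $\|\hat v-z^*\|\le\sqrt{200}$. Therefore

$$F(\bar h_{k+1})-F(\hat x)\le\omega+\mu\|\hat x-y_k\|\,\tau\nu\le61\eta\nu,$$

$$\tfrac12\|h_{k+1}-z^*\|^2-\tfrac12\|\hat v-z^*\|^2\le31\nu.$$

So $W_{k+1}\le\hat W+100\nu$, and (14) gives

$$(1+\tau)W_{k+1}+\frac{\|\hat x_k-y_k\|^2}{4\tau^2}\le W_k+\tau\eta^2.\tag{15}$$

This closes the induction and shows that $W_k\le(1+\tau)^{-k}\Lambda+\eta^2$. In particular $W_n\le2\eta^2$, which gives the stated accuracy.

**Step 3: distance and query count.** We have $1-(1+\tau)^{-1/2}\ge\tau/4$ for $\tau\le1$. By Lemma 3, the full steps have total length at most

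$$\sum_{k<n}\|y_k-\bar h_k\|\le2\tau\sum_{k<n}\sqrt{W_k}\le8\sqrt\Lambda+2n\tau\eta\le8\sqrt\Lambda+C\sqrt\eta.$$

Summing (15) gives $\sum_k\|\hat x_k-y_k\|^2\le C\tau^2$. So at most $C\tau^2/s^2=64C\rho^{-6/9}$ calls have $\|\hat x_k-y_k\|>s$. By Lemma 3, the number of queries that are not full steps is at most

$$C_pd_p\log^2(1/\eta)\big(n+\rho^{-8/9}\big)\le C_pd_p\rho^{-8/9}\log^3(1/\eta)\le C_pd_p\rho^{-9/10}.\qquad∎$$

**Proof of Theorem 5.** For $t\le t_0$, the claim follows from (7) if $p=1$, and from $R(x_1)\le U_0(x^*)\le R^*+1$ if $p\ge2$. We attach the index $j$ to the quantities of stage $j$.

**Step 1: the total distance.** The bounds just mentioned give $\Lambda_1\le80$. Let $j\ge2$, assume that Lemma 4 applies to stage $j-1$, and put $h:=\bar h^{(j-1)}$. Since $F_{j-1}=F_j+\frac{\eta_j}2\|\cdot\|^2$,

$$F_j(h)-F_j(z_j^*)\le2\eta_{j-1}^3+\tfrac{\eta_j}2\big(\|z_j^*\|^2-\|h\|^2\big).$$

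Strong convexity gives $\|h-z_{j-1}^*\|\le2\eta_{j-1}$, so $\|h\|^2\ge\|z_{j-1}^*\|^2-4\eta_{j-1}$. Consequently

$$\Lambda_j\le\|z_j^*\|^2-\|z_{j-1}^*\|^2+8\eta_{j-1}\le5.$$

Thus Lemma 4 applies to every stage, and telescoping gives $\sum_j\Lambda_j\le89$. By Cauchy–Schwarz, the full steps of the first $j$ stages have total length at most $C_*\sqrt j$, with $C_*$ absolute. We fix $A:=31C_*\sqrt{2q}$.

**Step 2: the learner stays ahead.** Suppose that query $t>t_0$ belongs to stage $j$. Summing the geometric series in Lemma 4, the first $j$ stages make at most $Q:=\lceil C_pd_p\rho_j^{-9/10}\rceil$ queries that are not full steps. Since $r_i$ decreases with $i$, Step 1 implies

$$\sum_{i=t_0+Q+1}^tr_i\le C_*\sqrt j.\tag{16}$$

Write $N:=t/t_0$, and suppose that $\rho_j>N^{-21/20}/t_0$. As $\rho_j=2^{-j/q}/t_0$, this gives $j\le2q\log N$. As $d_p=t_0^{1/10}$, it also gives $Q\le C_pt_0N^{0.945}$.

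There is therefore a constant $N_p\ge3$ such that $t_0+Q+1\le t_0N^{0.95}$ whenever $N\ge N_p$. For such $N$, comparison with an integral bounds the left side of (16) from below by

$$2A\Big(\sqrt{1+\log N}-\sqrt{1+0.95\log N}\Big)\ge\frac A{30}\sqrt{\log N}>C_*\sqrt{2q\log N}.$$

This contradicts (16). Hence $\rho_j\le N^{-1/20}/t$ whenever $N\ge N_p$. For $N<N_p$, we simply have $\rho_j\le1/t_0\le N_p/t$.

In both cases $\rho_j\le C_pr_t$. Lemma 3 now gives

$$R(x_t)-R^*\le C_p(\rho_j^q+r_t^q)\le C_pr_t^q,$$

which is the desired bound. ∎
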